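# Almost everywhere convergence of FNNs operators under an arbitrary input distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies feed forward neural network (FNNs) operators with logistic activation, whose coefficients are weighted means with respect to an arbitrary Borel probability measure. The integrability needed for almost everywhere convergence under every such measure is determined exactly. It is $L^1$ for one input, $L(\log\log L)^{1/2}$ for two inputs, and $L\log\log L$ for three or more inputs. Sufficiency follows from maximal inequalities whose constants do not depend on the measure. For two or more inputs, every weaker condition of this type allows divergence almost everywhere.**

## I. Introduction

Let $X=[-1,1]^s$, let $(x,y)$ be a random pair in $X\times\mathbb R$ with $E|y|<\infty$, and let $\rho$ be the distribution of $x$. The regression function $f_\rho(x)=E(y\mid x)$ belongs to $L^1_\rho$. Since $\rho$ is unknown, a method of approximating $f_\rho$ should work for every Borel probability measure.

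Following Chen and Cao [1], put
$$\sigma(x)=\frac1{1+e^{-x}},\qquad \Phi(x)=\tfrac12\big(\sigma(x+1)-\sigma(x-1)\big).$$
In [2], Zhao and Yu took $s=1$ and studied networks $I_{k,d}(f,x)=\sum_{|j|\le k+d}c_j\Phi(kx-j)$. For $|j|\le k$, their coefficient $c_j$ is the $\rho$-mean of $f$ over the cell $[\frac j{k+1},\frac{j+1}{k+1}]$. Their $L^p_\rho$ bound assumes that
$$\int_X\Phi(kx-j)\,d\rho(x)\le C\rho\Big(\Big[\frac j{k+1},\frac{j+1}{k+1}\Big]\Big),\qquad |j|\le k. \tag{1}$$
The reverse inequality always holds, up to a constant. This suggests dispensing with (1) by averaging $f$ against $\Phi(kx-j)$ itself. The resulting operators are of Durrmeyer type. Bartwal and Sathish Kumar [3] studied them in every dimension, and obtained uniform and $L^p_\rho$ convergence for strictly positive measures.

Convergence in norm does not describe the output of the network at a given input. We therefore ask: *for which $f$ do these networks converge at $\rho$-almost every input, whatever $\rho$ is?* We show that the exact condition is the following.

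| Number of inputs | Sharp class |
|---|---|
| $s=1$ | $L^1$ |
| $s=2$ | $L(\log\log L)^{1/2}$ |
| $s\ge3$ | $L\log\log L$ |

We know of no earlier almost everywhere theorem for these operators with a general measure. For the analogous Bernstein–Durrmeyer operators, Berdysheva [4] proved convergence at the continuity points of a bounded function in $\operatorname{supp}\rho$, and Berdysheva and Li [5] estimated the $L^p_\rho$ error. For kernel regression, Greblicki, Krzyżak and Pawlak [6] showed that integrability suffices for distribution-free pointwise consistency in every dimension. There the average is normalized at the input. Here it is normalized at each neuron, and integrability is no longer enough.

Throughout, $|x|=\sum_i|x_i|$. Inequalities and integer parts of vectors are taken coordinatewise, and $[x,y]$ is the box with opposite corners $x$ and $y$. Constants denoted by $C$, or implied by $\lesssim$ and $\asymp$, depend only on $s$.

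## II. The Network Operators and Related Conclusions

Let $\Psi(x)=\prod_{i=1}^s\Phi(x_i)$. Fix nonnegative integers $d=d(k)\to\infty$, and let $J_k=\{-(k+d),\dots,k+d\}^s$. For $f\in L^1_\rho$, define
$$D_k(f,x)=\sum_{j\in J_k}c_{k,j}\Psi(kx-j),\qquad c_{k,j}=\frac{\int f(y)\Psi(ky-j)\,d\rho(y)}{\int\Psi(ky-j)\,d\rho(y)}. \tag{2}$$
Telescoping and the formula $\Phi(x)=\sinh1/(2\cosh1+2\cosh x)$ give
$$\sum_{j\in\mathbb Z^s}\Psi(x-j)=1,\qquad \Psi(x)\asymp e^{-|x|}. \tag{3}$$

*Remark 1:* Cell means cannot serve for every measure. If $\rho$ is the average of $\delta_0$ and the uniform distribution, and $f=\mathbf 1_{\{0\}}$, then $I_{k,d}(f,0)\le\Phi(0)+\Phi(1)<1$ for all $k$.

For $t>0$, put
$$m_t(u)=\int e^{-t|w-u|}d\rho(w),\qquad P_t(x,u)=\frac{e^{-t|x-u|}}{m_t(u)},$$
$$K_t(x,y)=t^s\int_{\mathbb R^s}e^{-t|y-u|}P_t(x,u)\,du,\qquad T_tf(x)=\int K_t(x,y)f(y)\,d\rho(y).$$

*Proposition 1:*

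(a) $\int K_t(x,y)\,d\rho(y)=2^s$.

(b) Moving the arguments of $P_t$ or $K_t$ by $O(1/t)$ changes their values by a bounded factor. Moreover, $|D_k(f,x)|\lesssim T_k|f|(x)$.

(c) If $v\in[u,x]$, then $P_t(x,u)\le P_t(x,v)$.

(d) If $v\in[y,x]$, then $K_t(x,y)\le4^sK_t(x,v)$.

**Proof.** Part (a) is Fubini's theorem. Part (b) follows from the triangle inequality and (3), on replacing $j/k$ by a point of $(j+[0,1)^s)/k$. For (c), use $m_t(u)\ge e^{-t|u-v|}m_t(v)$ and $|x-u|=|x-v|+|v-u|$.

For (d), change one coordinate at a time, say with $y_1\le v_1\le x_1$. Write $g(u_1)=P_t(x,u)$, the other coordinates of $u$ being fixed. By (c), $g(u_1)\le g(v_1)$ for $u_1\le v_1$. Hence
$$t\int e^{-t|y_1-u_1|}g\,du_1\le2g(v_1)+t\int e^{-t|v_1-u_1|}g\,du_1 .$$
The last term is at least $\frac23g(v_1)$, since $g(u_1)\ge e^{-2t|u_1-v_1|}g(v_1)$. So each coordinate costs a factor of at most 4. ∎

*Proposition 2:* If $g$ is continuous on $X$ and $x\in\operatorname{supp}\rho$, then $D_k(g,x)\to g(x)$.

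**Proof.** Fix $\epsilon>0$ and suppose that $|j/k-x|\le\epsilon$. Then $\Psi(ky-j)\gtrsim e^{-2k\epsilon}$ on $\{|y-x|\le\epsilon\}$, a set of positive measure. Also $\Psi(ky-j)\lesssim e^{-3k\epsilon}$ on $\{|y-x|>4\epsilon\}$. Thus, uniformly in these $j$,
$$|c_{k,j}-g(x)|\le\sup_{|y-x|\le4\epsilon}|g(y)-g(x)|+o(1).$$
By (3), the sum of $\Psi(kx-j)$ over all other $j$, and over $j\notin J_k$, tends to zero. Now let $\epsilon\to0$. ∎

## III. Main Results

Let $D^*f=\sup_{k\ge1}|D_k(f,\cdot)|$, and define
$$\varphi_s(v)=v\big(\log\log(e^e+v)\big)^{\theta_s},\qquad \theta_1=0,\quad\theta_2=\tfrac12,\quad\theta_s=1\ \ (s\ge3).$$
The function $\varphi_s$ is increasing and convex on $[0,\infty)$, and $\varphi_s(2v)\lesssim\varphi_s(v)$.

*Theorem 1:* For every Borel probability measure $\rho$ on $X$, every $f\in L^1_\rho$ and every $\lambda>0$,
$$\rho\{D^*f>\lambda\}\le C\int\varphi_s(|f|/\lambda)\,d\rho. \tag{4}$$

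*Theorem 2:* If $\int\varphi_s(|f|)\,d\rho<\infty$, then $D_k(f,x)\to f(x)$ for $\rho$-almost every $x$.

For $s=1$, this covers every $f$ for which (2) is defined. In higher dimensions the hypothesis cannot be weakened.

*Theorem 3:* Let $s\ge2$, and let $\chi:[0,\infty)\to[0,\infty)$ satisfy $\liminf_{v\to\infty}\chi(v)/\varphi_s(v)=0$. There are a nonatomic probability measure $\rho$ on $[0,1]^s$ and a function $f\ge0$ such that
$$\int\big(f+\chi(f)\big)\,d\rho<\infty,\qquad \limsup_{k\to\infty}D_k(f,x)=\infty\quad\text{for }\rho\text{-almost every }x .$$

*Remark 2:* The operators in [3] act on $[0,1]^s$, use $j\in\{0,\dots,k\}^s$, and are divided by $\sum_j\Psi(kx-j)\asymp1$. With logistic activation, all three theorems hold for them with the same proofs. Indeed, Propositions 1(b) and 2 still apply, and the proof of Theorem 3 uses only these $j$.

## IV. Preliminaries

We first recall two classical covering results.

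*Lemma 1:* (a) (cf. [7, Theorem 2.19]) For finite Borel measures $\rho,\nu$ on $\mathbb R^s$ and closed Euclidean balls $B(x,r)$,
$$\rho\{x:\nu(B(x,r))>\rho(B(x,r))\text{ for some }r>0\}\lesssim\nu(\mathbb R^s).$$

(b) A finite family of intervals has a subfamily with the same union that covers no point more than twice. Consequently, for any finite measure on $\mathbb R$, the uncentered maximal function $Mf(x)=\sup_{I\ni x}\rho(I)^{-1}\int_I|f|\,d\rho$ satisfies $\rho\{Mf>\lambda\}\le2\|f\|_1/\lambda$.

The next lemma estimates a truncated integral of a maximized likelihood. Integrals of this kind are familiar from universal coding [8].

*Lemma 2:* Let $\rho$ have finite support. Let $y,z\in\mathbb R^s$, $t_0>0$, $R\ge1$ and $0<a\le b$. Put $G(x)=\sup_{t_0\le t\le Rt_0}P_t(x,y+z/t)$. Then
$$\int_{G>1/b}\min(G,1/a)\,d\rho\lesssim(1+|z|^2)(1+\log R)+\log(b/a).$$

**Proof.** We may take $y=0$. Put $\mathcal E_t(x)=|tx-z|$ and $v(x)=\rho\{w:|w|\le|x|\}$. Since $|\mathcal E_t(x)-t|x||\le|z|$, we have $G\le e^{2|z|}/v$. Also $\rho\{v<c\}\le c$ for every $c>0$.

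It follows that $\{v<a\}$ contributes at most 1 to the integral, and that
$$A=\{x\in\operatorname{supp}\rho:G(x)>1/b,\ v(x)\ge a\}$$
has measure at most $be^{2|z|}$. Assume $A\ne\emptyset$, and let $r=\min_A|x|$.

Form a measure $\rho'$ by adjoining to $\rho|_A$ a new point $*$ of mass $a$. Set $\mathcal E_t(*)=tr+|z|$ and $p_t=e^{-\mathcal E_t}/\int e^{-\mathcal E_t}d\rho'$. Since $\rho\{|w|\le r\}\ge a$, the denominator is at most $2m_t(z/t)$. Hence $G\le2\sup_tp_t$ on $A$.

We also have $p_t\le e^{2|z|}/a$. With Jensen's inequality, this shows that the entropy $S=-\int p_t\log p_t\,d\rho'$ satisfies
$$\log a-2|z|\le S\le\log(2b)+2|z|. \tag{5}$$

Let a dot denote $t\,\partial_t$. Except at finitely many $t$, direct differentiation gives $|\dot{\mathcal E}-\mathcal E|\le|z|$. Let $V$ be the variance of $\dot{\mathcal E}$ under $p_t\,d\rho'$. Then
$$\dot S=-\operatorname{Cov}(\mathcal E,\dot{\mathcal E})\le-V+|z|\sqrt V\le\tfrac12(|z|^2-V),$$
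and so
$$\int|\dot p_t|\,d\rho'\le\sqrt V\le\tfrac12(1+V)\le\tfrac12(1+|z|^2)-\dot S .$$
Finally, $\sup_tp_t\le p_{t_0}+\int_{t_0}^{Rt_0}|\dot p_t|\,dt/t$. Integrating with respect to $\rho'$ and using (5) proves the lemma. ∎

The improvement for two inputs comes from the following estimate on the integers.

*Lemma 3:* Let $E$ be a finite set with a finite measure $\eta$ and maps $\xi:E\to\mathbb Z$ and $t:E\to[1,2]$. Let $\omega$ be a finitely supported measure on $\mathbb Z$ that dominates the image of $\eta$ under $\xi$. For integers $j,\alpha,\beta$, put
$$W_t(j,\beta)=\sum_{w\le\beta}e^{-2t(j-w)_+}\omega(w),$$
$$H(\alpha)=\sup_{\beta\ge\alpha}\ \sum_{j=\alpha}^{\beta}\int_{j\le\xi(x)\le\beta}\frac{e^{-t(x)(j-\alpha)}}{W_{t(x)}(j,\beta)}\,d\eta(x).$$
Then $\int H^2d\omega\lesssim\eta(E)$.

**Proof.** Write $\eta[j,\beta]=\eta\{j\le\xi\le\beta\}$. Say that the integer interval $[j,\beta]$ has level $r\in\{0,1,\dots\}$ if
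$$2^{-r-1}\omega[j,\beta]<\eta[j,\beta]\le2^{-r}\omega[j,\beta].$$
Define $H_r$ like $H$, keeping only the terms of level $r$. Since $H\le\sum_rH_r$, it suffices to prove that
$$\int H_r^2\,d\omega\lesssim2^{-r}\eta(E). \tag{6}$$

Let $U$ be the union of the intervals of level $r$. Lemma 1(b) gives $\omega(U)\le2^{r+2}\eta(E)$. Since $W_t(j,\beta)\ge\omega[j,\beta]$, we have $H_r\le2^{1-r}$. This settles the integral over $U$.

Now let $\alpha\notin U$ with $\omega(\alpha)>0$, and fix a $\beta$ whose sum is nonzero. Let $I$ be the maximal run of consecutive integers of $U$ containing $\beta$. It contains every relevant $[j,\beta]$, and its least element $a$ exceeds $\alpha$. Put
$$Z_t=\sum_{w<a}e^{2tw}\omega(w),\qquad \psi^I_t(\alpha)=e^{t\alpha}Z_t^{-1/2},\qquad \psi^I_*=\sup_{1\le t\le2}\psi_t^I .$$
In each relevant term, $W_t(j,\beta)\ge2^r\eta[\xi(x),\beta]+e^{-2tj}Z_t$. Summing two geometric series gives
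$$\sum_{j\in\mathbb Z}\frac{e^{-tj}}{A+e^{-2tj}Z}\lesssim(AZ)^{-1/2}\qquad(A,Z>0,\ t\ge1).$$
The sum belonging to $\beta$ is therefore at most
$$C2^{-r/2}\int_{a\le\xi(x)\le\beta}\psi^I_{t(x)}(\alpha)\,\eta[\xi(x),\beta]^{-1/2}\,d\eta(x).$$

For every $v>0$, the part of this domain where $\eta[\xi(x),\beta]\le v$ has measure at most $v$. So the last integral is at most
$$2\psi^I_*(\alpha)v^{1/2}+v^{-1/2}\int_{\xi(x)\in I}\psi^I_{t(x)}(\alpha)\,d\eta(x).$$
Optimizing $v$, and then summing over the runs $I$ to the right of $\alpha$, we obtain
$$H_r(\alpha)^2\lesssim2^{-r}\sum_{I:\,\min I>\alpha}\ \int_{\xi(x)\in I}\psi^I_*(\alpha)\psi^I_{t(x)}(\alpha)\,d\eta(x). \tag{7}$$

Fix $I$ and $t$. The measure $\pi_t=(\psi^I_t)^2\omega$ is a probability measure on $\{\alpha<\min I\}$, and we apply the usual Chernoff argument to it. For each $t'$ and $v>1$, the set $\{\psi^I_{t'}>v\psi^I_t\}$ is cut out by a half-line and has $\pi_t$-measure at most $v^{-2}$. Half-lines with the same direction are nested. Hence $\pi_t\{\psi^I_*>v\psi^I_t\}\le2v^{-2}$, and
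$$\int_{\alpha<\min I}\psi^I_*\psi^I_t\,d\omega=\int\frac{\psi^I_*}{\psi^I_t}\,d\pi_t\le3 .$$
Integrating (7) now proves (6). ∎

*Lemma 4:* Let $s=2$, let $\rho$ have finite support, and put $h(x)=x_1+x_2$. Let $\gamma$ be a finitely supported measure on pairs $(y,w)$ with $y\le w$, whose second marginal is at most $\rho$. For $E\subset\operatorname{supp}\rho$, $t_0>0$ and $t:E\to[t_0,\frac98t_0]$, define
$$\Gamma(y,w)=\int_{\{x\in E:\ y\le x,\ x_1<w_1,\ h(w)\le h(x)\}}K_{t(x)}(x,y)\,d\rho(x).$$
Then $\int\Gamma^2d\gamma\lesssim\rho(E)$.

**Proof.** By dilation we may take $t_0=1$. Put
$$\hat x=\lfloor x\rfloor,\qquad\hat w=(\lfloor w_1\rfloor,\lfloor w_2\rfloor-1),\qquad\hat y=(\lfloor y_1\rfloor,\hat w_2),$$
and let $\xi(v)=-v_1$ for $v\in\mathbb Z^2$.

For integers $p$ and $0\le b\le\ell$, let $H_{p,\ell,b}$ be the function of Lemma 3 for the following data. The measure $\eta$ is the restriction of $\rho$ to $\{x\in E:h(\hat x)=p+\ell\}$, with the maps $\xi(\hat x)$ and $t(x)$. The measure $\omega$ is the image of $\eta$ plus $e^{\ell-9b/4}\gamma_p$, where
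$$\gamma_p(\alpha)=\gamma\{h(\hat w)=p,\ \xi(\hat w)=\alpha\}.$$
Lemma 3 gives
$$\sum_p\int H_{p,\ell,b}^2\,d\gamma_p\lesssim e^{-\ell+9b/4}\rho(E). \tag{8}$$

Fix $(y,w)$, and put $p=h(\hat w)$ and $\alpha=\xi(\hat w)$. Let $x$ lie in the domain of the integral defining $\Gamma$, and write $t=t(x)$. Then
$$y_2\le w_2<x_2,\qquad\alpha\le\xi(\hat x),\qquad\ell:=h(\hat x)-p\ge0.$$
By Proposition 1(d) and (b),
$$K_t(x,y)\lesssim K_t(\hat x,\hat y)\lesssim\sum_{u\in\mathbb Z^2}e^{-t|u-\hat y|}P_t(\hat x,u)\lesssim\sum_{u\in\mathbb Z^2\cap[\hat y,\hat x]}e^{-t|u-\hat y|}P_t(\hat x,u). \tag{9}$$
For the last step, let $\bar u$ be the point of the box nearest to $u$. Then $|u-\hat y|=|u-\bar u|+|\bar u-\hat y|$. Moreover $\bar u\in[u,\hat x]$, so Proposition 1(c) applies.

Write $u=\hat y+(c,a)$ with $c,a\ge0$, and put
$$b=\min(a,\ell),\qquad j=\alpha+a-b,\qquad\beta=-u_1 .$$
Then $u_2=p+b+j$ and $\alpha\le j\le\xi(\hat x)\le\beta$. Here $j\le\xi(\hat x)$ is immediate when $b=a$, and follows from $u_2\le\hat x_2$ when $b=\ell$.

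For a lattice point $v$ with $\xi(v)\le\beta$, we have
$$|v-u|-|\hat x-u|=h(v)-p-\ell+2(u_2-v_2)_+ .$$
Since $v_2=h(v)+\xi(v)$, this quantity is at most
$$\begin{cases}2(j-\xi(v))_+,&h(v)=p+\ell,\\ -\ell+2b+2(j-\xi(v))_+,&h(v)=p.\end{cases}$$
The measure $\rho$ dominates both $\eta$ and the second marginal of $\gamma$, and rounding moves each point by $O(1)$. Also $t(\ell-2b)\ge\ell-9b/4$. It follows that $1/P_t(\hat x,u)\gtrsim W_t(j,\beta)$, where $W_t$ is formed from the data for $(p,\ell,b)$.

Finally, $e^{-t|u-\hat y|}\le e^{-c-b}e^{-t(j-\alpha)}$. Integrating (9) in $x$ and summing over $c$ gives
$$\Gamma(y,w)\lesssim\sum_{\ell\ge0}\sum_{b=0}^{\ell}e^{-b}H_{p,\ell,b}(\alpha).$$
By Minkowski's inequality and (8),
$$\|\Gamma\|_{L^2(\gamma)}\lesssim\rho(E)^{1/2}\sum_{\ell\ge0}\sum_{b=0}^\ell e^{-\ell/2+b/8}\lesssim\rho(E)^{1/2}.\qquad∎$$

The last lemma supplies the configurations used in Theorem 3. A superscript $+$ on $P$ or $m$ means that $\rho$ is replaced by $\tau^+$.

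*Lemma 5:* Let $s\ge2$ and $n\ge2$. There are probability measures $\tau^+$ and $\tau^-$, with disjoint finite supports in $[0,2]^s$, with the following properties. Every atom of $\tau^+$ has mass at most $1/n$. For each $x\in\operatorname{supp}\tau^+$, there are an integer $1\le\kappa\le8^n$ and points $u_y\in[0,2]^s$ such that
$$\int e^{-\kappa|y-u_y|}P^+_\kappa(x,u_y)\,d\tau^-(y)\gtrsim n^{\theta_s}. \tag{10}$$

**Proof.** *Case 1: $s=2$.* Let $\tau^-=\delta_0$ and $a=\lceil\frac12\log n\rceil$. Let $\tau^+$ be uniform on the points
$$x_g=\big(2^{-g},\,1-(1-1/a)2^{-g}\big),\qquad1\le g\le n.$$
For $x=x_g$, take $\kappa=a2^g$ and $u=(2^{-g},0)$. Computing the distances from $u$ gives
$$\frac n{P^+_\kappa(x_g,u)}\le\sum_{i\ge0}e^{1-2^i}+\sum_{i=1}^ne^{-(2a-1)(1-2^{-i})}.$$
In the second sum, the terms with $i<2a$ total at most $2ae^{1/2-a}$, and the others total at most $ne^{2-2a}\le e^2$. Thus $P^+_\kappa(x_g,u)\gtrsim n$. Since $e^{-\kappa|u|}=e^{-a}\gtrsim n^{-1/2}$, (10) follows.

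*Case 2: $s\ge3$.* Let $\tau^-$ be uniform on the points $y_q=(q,q,0,\dots,0)$ with $q\in2^{-n}\{0,\dots,2^n-1\}$. For $1\le g\le n$, put $\kappa_g=n2^{n+g}$ and split the values of $q$ into $2^g$ equal consecutive runs. For each run, with endpoints $q'\le q''$, give $\tau^+$-mass $2^{-g}/n$ to
$$x=\big(q',\,q'',\,1-(q''-q')+1/\kappa_g,\,0,\dots,0\big).$$
Then
$$|x-y_q|=1+1/\kappa_g+2\operatorname{dist}(q,[q',q'']).$$
For this $x$, take $\kappa=\kappa_g$ and $u_y=y$. A value $q$ in the run of $x$ lies in exactly one run of each generation, and is at distance at least $2^{-n}$ from the other runs. Therefore
$$\frac1{P^+_\kappa(x,y_q)}\le\sum_{i=1}^n\frac{2^{-i}}ne^{1-2^{g-i}}+e^{1-4n}\lesssim\frac{2^{-g}}n .$$
These points $y_q$ have total $\tau^-$-mass $2^{-g}$, which gives (10). ∎

## V. Proofs of the Main Theorems

**Proof of Theorem 1.** We may assume $f\ge0$.

*Step 1: one input.* Let $s=1$, fix $x$ and $t$, and put $K^*(y)=\sup\{K_t(x,y'):y\in[x,y']\}$. By Proposition 1(d), $K_t(x,y)\le K^*(y)\le4K_t(x,y)$. Each nonempty set $\{K^*>v\}$ is an interval containing $x$. Integrating over $v$ gives
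$$T_tf(x)\le Mf(x)\int K^*d\rho\le8Mf(x).$$
Proposition 1(b) and Lemma 1(b) now give (4).

*Step 2: reduction for $s\ge2$.* By monotone convergence, it suffices to treat $k\le k_0$ with constants independent of $k_0$. Partition $X$ into finitely many sets of diameter at most $1/k_0$. Move the mass of each set to one of its points, and replace $f$ there by its mean over the set. By (3), $D_k(f,\cdot)$ changes by a bounded factor. By Jensen's inequality, $\int\varphi_s(f)\,d\rho$ does not increase.

By homogeneity and the doubling property of $\varphi_s$, it is thus enough to prove, for finitely supported $\rho$, that
$$\rho\Big\{\sup_{t>0}T_tf>C\Big\}\lesssim\int\varphi_s(f)\,d\rho. \tag{11}$$

We use a decomposition of Calderón–Zygmund type. Let $d\nu=f\,d\rho$ and
$$F=\{x\in\operatorname{supp}\rho:\nu(B(x,r))\le\rho(B(x,r))\text{ for all }r>0\}.$$
By Lemma 1(a), $\rho(X\setminus F)\lesssim\int f\,d\rho$. So we may assume $F\neq\emptyset$ and consider only $x\in F$. Put $\delta(y)=\min_{x\in F}|x-y|$. Two parts of the integral
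$$T_tf(x)=t^s\iint e^{-t|y-u|}P_t(x,u)\,d\nu(y)\,du$$
are bounded pointwise.

First, the part where $f(y)\le e^{t|x-u|/2}$ is at most $t^s\int e^{-t|x-u|/2}du=4^s$.

Second, consider the part where $t\delta(y)\le1$. Tile $\mathbb R^s$ by cubes of side $1/t$. A cube $Q$ containing such a $y$ lies in a ball $B_Q$ of radius $(s+1)/t$ centered in $F$, so $\nu(Q)\le\rho(B_Q)$. These balls have bounded overlap, and $e^{-t|\cdot-u|}$ varies by a bounded factor on each. Hence
$$\int_{t\delta(y)\le1}e^{-t|y-u|}d\nu(y)\lesssim m_t(u),$$
and this part is also $O(1)$.

Let $A_n=\{e^{n-1}<f\le e^n\}$ for $n\ge1$. In the remaining part we have $t\delta(y)>1$ and, for some $n$, both $y\in A_n$ and $t|x-u|<2n$. Split it according to $z=\lfloor t(u-y)\rfloor$, and write $N=2n+|z|+s$. By Proposition 1(b),
$$T_tf(x)\lesssim1+\sum_{n\ge1}\sum_{z\in\mathbb Z^s}e^{-|z|}B_{n,z}(t,x), \tag{12}$$
where
$$B_{n,z}(t,x)=\int_{\{y\in A_n:\ 1<t\delta(y)\le t|x-y|\le N\}}P_t(x,y+z/t)\,d\nu(y).$$

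*Step 3: the general estimate.* We claim that, for any set $\mathcal A$ of pairs $(n,z)$,
$$\rho\Big\{x\in F:\sup_t\sum_{\mathcal A}e^{-|z|}B_{n,z}(t,x)>C\Big\}\lesssim\sum_{\mathcal A}e^{-|z|}(1+|z|^2)(\log N)\,\nu(A_n). \tag{13}$$
The truncation used below follows the method of Stein and Weiss [9] for adding weak type estimates.

Fix $(n,z)$. Split $A_n\cap\{\delta>0\}$ into the sets where $2^{-l}<\delta\le2^{1-l}$, $l\in\mathbb Z$. Cut the $l$-th set by a grid of side $2^{-l}/N$. For each resulting piece $Q$ of positive mass, choose $y_Q\in Q$ and put
$$G_Q(x)=\sup_{2^{l-1}\le t\le N2^l}P_t(x,y_Q+z/t).$$
If $Q$ contributes to $B_{n,z}(t,x)$, then $2^{l-1}<t<N2^l$. Its grid therefore has side between $1/(2Nt)$ and $1/t$, and its contribution is at most $C\nu(Q)G_Q(x)$.

For given $(t,x)$ there are $O(\log N)$ possible values of $l$. Each gives $O(N^{2s})$ pieces within distance $N/t$ of $x$. Consequently,
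$$e^{-|z|}B_{n,z}(t,x)\lesssim e^{-|z|}N^{-2}+\sum_Qg_Q(x),$$
where
$$g_Q=e^{-|z|}\nu(Q)G_Q\,\mathbf 1_{\{\nu(Q)G_Q>N^{-2s-3}\}} .$$
The terms $e^{-|z|}N^{-2}$ have a finite sum over all $(n,z)$. Apply Lemma 2 with $a=e^{-|z|}\nu(Q)$, $b=N^{2s+3}\nu(Q)$ and $R=2N$. It gives
$$\int\min(1,g_Q)\,d\rho\lesssim e^{-|z|}(1+|z|^2)(\log N)\,\nu(Q).$$
Since $\rho\{\sum g_Q>1\}\le\sum\int\min(1,g_Q)\,d\rho$, summing over all pieces and all pairs in $\mathcal A$ proves (13).

When $\mathcal A$ contains all pairs, the right side of (13) is at most $C\sum_n\log(1+n)\,\nu(A_n)$. On $A_n$ we have $\log(1+n)\asymp\log\log(e^e+f)$. This proves (11) for $s\ge3$.

*Step 4: two inputs.* Let $s=2$. By (13), the pairs with $|z|>n$ contribute $O(1)$ to (12) outside a set of measure $O(\int f\,d\rho)$.

For $y\in A_n$, put $L(y)=\log(1+n)$, and call $y$ *active at $t$* if $1<t\delta(y)\le5n$. The pairs with $|z|\le n$ have $N\le5n$, so they contribute at most
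$$C\int_{y\text{ active at }t}K_t(x,y)\,d\nu(y). \tag{14}$$
Split this integral according to the quadrant containing $x-y$. By reflection, it suffices to treat $y\le x$.

Let $d\mu=L^{1/2}d\nu$ on $\{f>1\}$. Its total mass satisfies $\|\mu\|\lesssim\int\varphi_2(f)\,d\rho$. We transport $\mu$ into $\rho$ greedily, in the spirit of the stable allocation of [10]. Visit the atoms $w$ of $\rho$ in order of increasing $h(w)=w_1+w_2$, breaking ties arbitrarily. Each $w$ takes as much of the unassigned $\mu$-mass in $\{y\le w\}$ as it can, up to its capacity $\rho(\{w\})$.

Let $\gamma(y,w)$ be the mass sent from $y$ to $w$, and let $\Omega$ be the set of atoms filled to capacity. The second marginal of $\gamma$ is at most $\rho$, and $\rho(\Omega)\le\|\mu\|$.

If an atom $x$ is not in $\Omega$, then all the $\mu$-mass in $\{y\le x\}$ has been sent to points $w$ with $h(w)\le h(x)$. For such $x$, the part of the integral in (14) with $y\le x$ equals
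$$\int_{y\le x,\ y\text{ active at }t}L(y)^{-1/2}K_t(x,y)\,d\gamma(y,w). \tag{15}$$
The pairs with $w\le x$ have $w\in[y,x]$. By Proposition 1(d) and (a), they contribute at most $C\int K_t(x,w)\,d\rho(w)\lesssim1$. Every other pair has $w_1>x_1$ or $w_2>x_2$, and by symmetry we treat the first case.

Let $E$ be the set of atoms $x\notin\Omega$ for which this part of (15) exceeds 1 at some $t=t(x)$. Split $E$ into the sets
$$E_i=\{x\in E:(9/8)^i\le t(x)<(9/8)^{i+1}\},\qquad i\in\mathbb Z,$$
and let $\Gamma_i$ be the function of Lemma 4 for $E_i$. Let $I(y)$ be the set of $i$ such that $y$ is active at some $t$ in the $i$-th range. It has $O(L(y))$ elements. Two applications of the Schwarz inequality, followed by Lemma 4, give
$$\rho(E)\le\int L(y)^{-1/2}\sum_{i\in I(y)}\Gamma_i\,d\gamma\lesssim\int\Big(\sum_i\Gamma_i^2\Big)^{1/2}d\gamma\lesssim\|\mu\|^{1/2}\rho(E)^{1/2}.$$
Thus $\rho(E)\lesssim\|\mu\|$. This proves (11) for $s=2$ and completes the proof of Theorem 1. ∎

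**Proof of Theorem 2.** Fix $\lambda>0$. For continuous $g$, Proposition 2, Theorem 1 and Markov's inequality give
$$\rho\Big\{\limsup_k|D_k(f,\cdot)-f|>2\lambda\Big\}\lesssim\int\varphi_s(|f-g|/\lambda)\,d\rho .$$
By truncation and Lusin's theorem, the right side can be made arbitrarily small. ∎

**Proof of Theorem 3.** Write $\theta=\theta_s$. For large numbers $M_i$, $i\ge1$, put
$$n_i=\big\lfloor\tfrac13\log\log M_i\big\rfloor,\qquad\epsilon_i=\frac{2^i}{n_i^\theta M_i},\qquad b_i=\exp(-2s\,8^{n_i}).$$
Note that $8^{n_i}\le(\log M_i)^{0.7}$. By the hypothesis on $\chi$, we can therefore choose $M_i$ so that
$$\chi(M_i)\le4^{-i}\varphi_s(M_i),\qquad n_i^\theta\ge4^i,\qquad\epsilon_i\le b_i .$$
Then
$$\epsilon_i\big(M_i+\chi(M_i)\big)\lesssim2^{-i}. \tag{16}$$
Let $\tau_i^\pm$ be given by Lemma 5 with $n=n_i$. Let $V_i$ be independent random points with distributions $(1-\epsilon_i)\tau_i^++\epsilon_i\tau_i^-$.

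Put $r_1=1/4$. For $i\ge2$, let $\Delta_i$ be the least distance between distinct values of $\sum_{l<i}r_lV_l$, and let $p_i$ be the least probability of such a value. Choose $r_i$, the reciprocal of an integer, so small that
$$r_i\le8^{-n_{i-1}}r_{i-1},\qquad12sr_i\le\Delta_i,\qquad e^{-\Delta_i/(2r_i)}+(2r_i)^s\le p_ib_i. \tag{17}$$

Let $\rho$ be the distribution of $V=\sum_ir_iV_i\in[0,1]^s$. Since $|\sum_{l\ge i}r_lV_l|\le4sr_i\le\Delta_i/3$, the point $V$ determines all its *digits* $V_i$. No value of a digit has probability above $1/2$, so $\rho$ is nonatomic.

By the Borel–Cantelli lemma, almost surely $V_i\in\operatorname{supp}\tau_i^-$ for only finitely many $i$. Define $f(V)$ to be the largest corresponding $M_i$. Put $f=0$ if there are no such $i$ or infinitely many, and also off $\operatorname{supp}\rho$. By (16), $\int(f+\chi(f))\,d\rho<\infty$.

Let $x=\sum_lr_lv_l\in\operatorname{supp}\rho$, and suppose that $v_i\in\operatorname{supp}\tau_i^+$ for some $i\ge2$. Take $\kappa$ and $u_y$ from Lemma 5 for the point $v_i$, and put $k=\kappa/r_i$. Let $o=\sum_{l<i}r_lv_l$, and let $p\ge p_i$ be the probability of the digits $v_1,\dots,v_{i-1}$. For $y\in\operatorname{supp}\tau_i^-$, put
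$$j_y=\lfloor k(o+r_iu_y)\rfloor\in\{0,\dots,k\}^s.$$

If the digits of $w$ begin with $v_1,\dots,v_{i-1},v$, then $|kw-j_y|=\kappa|v-u_y|+O(1)$, because $kr_{i+1}\le1$. If they do not begin with $v_1,\dots,v_{i-1}$, then $|w-o-r_iu_y|\ge\Delta_i-6sr_i\ge\Delta_i/2$. Since $m^+_\kappa(u_y)\ge b_i$, (17) yields
$$\int\Psi(kw-j_y)\,d\rho(w)\lesssim p\big(m^+_\kappa(u_y)+\epsilon_i\big)+e^{-\Delta_i/(2r_i)}\lesssim p\,m^+_\kappa(u_y). \tag{18}$$

The points whose digits begin with $v_1,\dots,v_{i-1},y$ have measure $p\epsilon_i\tau_i^-(\{y\})$, and $f\ge M_i$ at almost all of them. In their contribution to (2), keep only the term $j=j_y$. Summing over $y$ and using (18) and (10), we obtain
$$D_k(f,x)\gtrsim M_i\epsilon_i\int e^{-\kappa|y-u_y|}P^+_\kappa(v_i,u_y)\,d\tau_i^-(y)\gtrsim M_i\epsilon_in_i^\theta=2^i .$$
For almost every $x$ this applies to all large $i$, and $k\ge1/r_i\to\infty$. ∎

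*Remark 3:* Strict positivity of the measure does not prevent divergence. Replace the measure just constructed by its average with the uniform distribution. The additional term in (18) is $O((2r_i)^s)$, which (17) absorbs. Also, $\operatorname{supp}\rho$ is covered by at most $1/p_i$ cubes of side $4r_i$, so it is Lebesgue-null by (17). The same $f$ therefore keeps its integrability, and the operators diverge on a set of measure at least $1/2$.

*Corollary 1:* (a) For $1<p\le\infty$, we have $\|D^*f\|_{L^p_\rho}\le C_{p,s}\|f\|_{L^p_\rho}$ for every $\rho$.

(b) If the response satisfies $E\varphi_s(|y|)<\infty$, then $D_k(f_\rho,x)\to f_\rho(x)$ for $\rho$-almost every input $x$.

**Proof.** By (3), $D^*f\le\|f\|_\infty$. Hence (4) gives
$$\rho\{D^*f>2\lambda\}\lesssim\int_{|f|>\lambda}\varphi_s(|f|/\lambda)\,d\rho .$$
Integrating against $\lambda^{p-1}d\lambda$ proves (a). Part (b) follows from the conditional Jensen inequality and Theorem 2. ∎

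## VI. Conclusion

Two results have been obtained for logistic network operators of Durrmeyer type.

1. With no assumption on the input distribution, they converge almost everywhere on $L^1$ for one input, on $L(\log\log L)^{1/2}$ for two inputs, and on $L\log\log L$ for three or more (Theorems 1 and 2).

2. None of these classes can be replaced by a larger Orlicz class of integrable functions (Theorem 3). In particular, with two inputs the networks of an integrable regression function can diverge almost everywhere.
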